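# Binary Measurements of Low Rank: Error Floors and Optimal Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foucart and Lynch used a restricted isometry property in $\ell_1$ to recover $n\times n$ matrices of rank $r$ from the signs of linear measurements. We study the best constant in this property when the measurement matrices have rank at most $k$ and their number is unlimited. For $r\ge2$ and $k\le cn$, the constant is of order $1/k$, and we find its exact limit as $n\to\infty$. For larger $k$, it follows a staircase: if $k/n$ stays in a compact subset of $(\frac{j-1}{j},\frac{j}{j+1})$, $r\ge4j$, and $n$ is large, it is of order $n^{1-2j}$. In both regimes, the smallest worst-case error of hard singular value thresholding has the same order. Semidefinite programming has no such floor. For $m\ge Cnr$, we construct at most $m$ rank-one measurement matrices with which it recovers the direction of every unit-norm matrix of rank $r$ with error $O(nr/m+\sqrt\eta)$, where $\eta\le1$ bounds the $\ell_1$-norm of the prequantization error. Up to a constant, this is optimal among all decoders and all comparably normalized linear measurement maps.

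*Key words and phrases:* one-bit compressive sensing, rank-one measurements, restricted isometry property, Marchenko–Pastur law, semidefinite programming.

*AMS classification:* 94A12, 60B20, 90C22.

## 1 Introduction

Suppose that a matrix $X\in\mathbb R^{n\times n}$ with $\operatorname{rank}(X)\le r$ and $\|X\|_F=1$ is observed through
$$y=\operatorname{sgn}(\mathcal AX+e)\in\{\pm1\}^m,\qquad(\mathcal AX)_i=\langle A_i,X\rangle,\qquad\|e\|_1\le\eta .$$
Foucart and Lynch [9] analyzed two decoders. The first returns a best rank-$r$ approximant $X^{\rm ht}$ to $\mathcal A^*y=\sum_iy_iA_i$. The second returns the matrix part $X^{\rm sdp}$ of a solution to
$$\min_{Z,w}\|Z\|_*\quad\text{subject to}\quad y_i(\mathcal AZ+w)_i\ge0\ \text{ for all }i,\quad\langle y,\mathcal AZ+w\rangle=1,\quad\|w\|_1\le\tfrac{10}{7}\eta. \tag{1}$$
Their analysis rests on the property MRRIP$(r,\delta)$:
$$(1-\delta)\|Z\|_F\le\|\mathcal AZ\|_1\le(1+\delta)\|Z\|_F\qquad\text{if }\operatorname{rank}(Z)\le r .$$
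Suitable versions of it give an error $O(\sqrt\delta+\sqrt\eta)$ for both normalized outputs. For Gaussian maps, this becomes $O(\lambda^{-1/4}+\sqrt\eta)$, where $\lambda:=m/(nr)$.

Since the deduction is deterministic, one may hope to apply it to measurement matrices of small rank, which are much cheaper to store. Call $\mathcal A$ a *rank-$k$ map* if every $A_i$ has rank at most $k$. With infima taken over all rank-$k$ maps and all $m$, and with $e=0$, define
$$\delta(n,r,k):=\inf\{\delta:\mathcal A\text{ satisfies MRRIP}(r,\delta)\},\qquad
\varepsilon(n,r,k):=\inf_{\mathcal A}\sup_X\Big\|X-\frac{X^{\rm ht}}{\|X^{\rm ht}\|_F}\Big\|_F .$$
We obtain the following results.

- For $r\ge2$ and $k\le cn$, both quantities are of order $1/k$. The limit of $\delta(n,r,k)$ as $n\to\infty$ has a closed form.
- For large $n$ and $r$, both quantities drop by a factor of order $n^2$ when $k/n$ crosses $1/2,\,2/3,\,3/4,\dots$ The $j$th step has height of order $n^{1-2j}$ when $r\ge4j$.
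- The program (1) is not limited by these floors. With a suitable rank-one map, its error is $O(\lambda^{-1}+\sqrt\eta)$, without logarithmic factors, and both terms are optimal.

Random rank-one maps are known to satisfy two-sided $\ell_1$ estimates with a fixed ratio between the constants, which suffices for unquantized recovery [3, 10]. Error terms that do not vanish with $m$ also occur in one-bit sensing of vectors with non-Gaussian entries [1]. Those results concern particular ensembles. We know of no earlier floor that holds for all rank-$k$ maps. On the positive side, the best uniform rate we know of for an efficient decoder is $\lambda^{-1}$ times logarithmic factors, obtained by Chen and Yuan [6] with full-rank Gaussian matrices. Lower bounds of order $\lambda^{-1}$ come from counting cells [8, 12].

Section 2 treats small ranks, Section 3 establishes the staircase, and Section 4 gives the rank-one construction.

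We close with some conventions. Throughout, $n\ge2$, and a decoder that returns zero or nothing is charged an error of $2$. Let $\Delta_d$ be the probability simplex in $\mathbb R^d$ and $u_d$ its barycenter. For $M\ne0$, let $\theta(M)\in\Delta_n$ list the squared singular values of $M/\|M\|_F$; zero entries are added or dropped as needed. We write $p_s(\theta)=\sum_i\theta_i^s$, and $p_\alpha=\prod_ip_{\alpha_i}$ for an integer partition $\alpha$ of $|\alpha|$. Gaussian vectors and matrices have independent standard normal entries. We use freely that the $L_p$-norms, $1\le p<\infty$, of Gaussian polynomials of bounded degree are equivalent [13].

## 2 The Isometry Constant for Small Ranks

The answer for small $k$ involves the numbers
$$\mu_d:=\mathbb E\sqrt{\chi^2_d/d}=\sqrt{\frac2d}\,\frac{\Gamma((d+1)/2)}{\Gamma(d/2)}=1-\frac1{4d}+O(d^{-2}),$$
which increase strictly with $d$.

**Theorem 1.** For all $1\le k,r\le n$,
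$$\mu_n^2\,\frac{\mu_{kr}}{\mu_k}\le\frac{1+\delta(n,r,k)}{1-\delta(n,r,k)}\le\frac{\mu_{kr}}{\mu_k}. \tag{2}$$
In particular, $\delta(n,r,k)\to\delta_\infty:=(\mu_{kr}-\mu_k)/(\mu_{kr}+\mu_k)$ as $n\to\infty$. Moreover, for each $m\ge nr$, some rank-$k$ map with $m$ measurements satisfies MRRIP$(r,\delta_\infty+C\lambda^{-1/2})$, where $C$ is an absolute constant.

**Remark.** We have $\delta_\infty=(1-1/r)/(8k)+O(k^{-2})$. Since $\mu_{2k}/\mu_k\ge1+c/k$ and $\mu_n^2\ge1-C/n$, it follows from (2) that
$$\delta(n,r,k)\asymp1/k\qquad\text{for }r\ge2\text{ and }k\le c_0n, \tag{3}$$
with absolute constants. Thus, for $r\ge2$ and $C/n\le\delta\le c$, measurement matrices of rank of order $1/\delta$ are necessary for MRRIP$(r,\delta)$. They are also sufficient with $O(\delta^{-2}nr)$ measurements, as in the Gaussian case.

*Proof.* For probability vectors $\theta,\xi$ and independent standard normal variables $g_{il}$, set
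$$F(\theta,\xi):=\mathbb E\Big(\sum_{i,l}\theta_i\xi_lg_{il}^2\Big)^{1/2}\le1 .$$
For $\xi\in\Delta_d$, let $X_\xi:=\sum_{l\le d}\sqrt{\xi_l}\,g_lh_l^\top$ with independent Gaussian vectors $g_l,h_l\in\mathbb R^n$. Given the $h_l$, the variable $\langle M,X_\xi\rangle$ is centered normal with variance $\sum_l\xi_l\|Mh_l\|_2^2$. Hence
$$\mathbb E|\langle M,X_\xi\rangle|=\sqrt{2/\pi}\,\|M\|_F\,F(\theta(M),\xi). \tag{4}$$

For the lower bound, take $\theta\in\Delta_k$. Write the columns of a Gaussian $k\times r$ matrix as $\rho_lv_l$ with $\|v_l\|_2=1$, and put $\rho^2=\sum_l\rho_l^2$ and $t_l=\sum_i\theta_i(v_l)_i^2$. By concavity,
$$\Big(\sum_l\rho_l^2t_l\Big)^{1/2}\ge\rho\sum_l\frac{\rho_l^2}{\rho^2}\sqrt{t_l}.$$
The $t_l$ are independent of the $\rho_l$, so $F(\theta,u_r)\ge\sqrt k\,\mu_{kr}\,\mathbb E\sqrt{t_1}$. We also have $F(\theta,u_1)=\sqrt k\,\mu_k\,\mathbb E\sqrt{t_1}$. By (4), every rank-$k$ map therefore satisfies
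$$\mathbb E\|\mathcal AX_{u_r}\|_1\ge\frac{\mu_{kr}}{\mu_k}\,\mathbb E\|\mathcal AX_{u_1}\|_1 .$$
Since $\mathbb E\|X_{u_r}\|_F\le n$ and $\mathbb E\|X_{u_1}\|_F=n\mu_n^2$, the left inequality in (2) follows.

For the upper bound, let the $A_i$ be independent copies of $\kappa X_{u_k}/m$, where $\kappa=\sqrt{2\pi}/(\mu_k+\mu_{kr})$. The function $F(\cdot,u_k)$ is concave and symmetric on $\Delta_r$. It thus lies between its value $\mu_k$ at a vertex and its value $\mu_{kr}$ at the barycenter. By (4), $\mathbb E\|\mathcal AZ\|_1\in[1-\delta_\infty,1+\delta_\infty]$ for unit matrices $Z$ of rank at most $r$.

For independent Gaussian $n\times s$ matrices $G,H$, conditioning on $H$ gives
$$\mathbb E\|GH^\top\|_{\rm op}\le2\sqrt n\,\mathbb E\|H\|_{\rm op}\le2\sqrt n(\sqrt n+\sqrt s). \tag{5}$$
Symmetrization and contraction [14], followed by (5) with $s=mk$, give for $m\ge n$
$$\mathbb E\sup_{\|Z\|_*\le1}\big|\|\mathcal AZ\|_1-\mathbb E\|\mathcal AZ\|_1\big|\le4\,\mathbb E\Big\|\sum_i\pm A_i\Big\|_{\rm op}\le C\sqrt{n/m}, \tag{6}$$
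where the signs are independent and uniform. As $\|Z\|_*\le\sqrt r\|Z\|_F$ in rank $r$, the last assertion of the theorem follows. Letting $m\to\infty$ completes (2). □

## 3 A Staircase for Large Ranks

The lower bound in (2) becomes void near $k=n/2$, even for large $r$. The next theorem shows that the floor really does collapse there, and again at $2n/3$, $3n/4$, and so on.

**Theorem 2.** Let $j\ge1$ be an integer and let $\gamma>0$. There are constants $c,C,n_0>0$, depending only on $j$ and $\gamma$, such that the following hold for $n\ge n_0$ and $1\le k,r\le n$.

(a) $\delta(n,r,k)\le2\pi\,\varepsilon(n,r,k)$.

(b) If $k\le(\frac j{j+1}-\gamma)n$ and $r\ge4j$, then $\delta(n,r,k)\ge c\,k^{1-2j}$.

(c) If $j=1$, or if $k\ge(\frac{j-1}j+\gamma)n$, then $\varepsilon(n,r,k)\le C\,k^{1-2j}$.

**Remark.** Fix $a\in(2j-1,2j+1)$ and let $r\ge4j$. The theorem says that the least rank with which MRRIP$(r,n^{-a})$ can hold is $(\frac j{j+1}+o(1))n$. The same is true for achieving a hard thresholding error $n^{-a}$. We do not determine the order at the critical ratios, we do not claim that the condition $r\ge4j$ is the weakest possible, and (c) places no bound on $m$.

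The critical ratios come from the Marchenko–Pastur law $\nu$, which is the law of $s^2$ when $s$ is semicircular on $[-2,2]$. An accurate map must imitate many moments of $\nu$, while the rank constraint forces an atom at zero.

We use the following standard consequence of the Marchenko–Pastur theorem and of Gaussian concentration for Schatten norms. If $G$ is a Gaussian $n\times n$ matrix and $\zeta>0$ is fixed, then, except with probability $Ce^{-cn}$,
$$\max_i\theta_i(G)\le\frac5n,\qquad\Big|n^{s-1}p_s(\theta(G))-\int x^s\,d\nu\Big|\le\zeta\quad(1\le s\le2j). \tag{7}$$
We also use that $\|G\|_F$ is independent of $\theta(G)$. In this section, constants may depend on $j$ and $\gamma$.

### 3.1 Hard singular value thresholding

Part (a) is a converse to [9, Theorem 2]: accurate thresholding forces the restricted isometry property.

*Proof of Theorem 2(a).* Suppose that a rank-$k$ map has worst-case thresholding error $\varepsilon$. We may assume $\varepsilon\le1/4$. Let $P$ be an orthogonal projector of rank $r$, and let $X=XP$ have unit norm. Write
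$$W:=\mathcal A^*y=X^{\rm ht}+R,\qquad h:=\|X^{\rm ht}\|_F>0 .$$
Let $P'$ project onto the $r$ right singular vectors of $W$ retained in $X^{\rm ht}$. Since $P$ and $P'$ have the same rank,
$$\|RP\|_F\le\sigma_r(W)\|(I-P')P\|_F=\sigma_r(W)\|P'(I-P)\|_F\le\|X^{\rm ht}(I-P)\|_F\le\varepsilon h .$$
The last step uses $X(I-P)=0$. Consequently, $\|WP-hX\|_F\le2\varepsilon h$.

Let $X(t)$ trace a great circle in the space $\{Z:Z=ZP\}$ at unit speed, and put $f(t)=\|\mathcal AX(t)\|_1$. Then $f=\langle W,X\rangle\ge(1-2\varepsilon)h$, and $|f'|=|\langle W,X'\rangle|\le2\varepsilon h$ almost everywhere. Hence $|(\ln f)'|\le4\varepsilon$. By transposition, the same holds in the spaces $\{Z:Z=PZ\}$.

Given two unit matrices of rank at most $r$, choose a unit vector $v$ in the row space of the first and a unit vector $u$ in the column space of the second. Each matrix is joined to $\pm uv^\top$ by an arc of the above kind of length at most $\pi/2$. So $\ln\|\mathcal AX\|_1$ oscillates by at most $4\pi\varepsilon$, and a multiple of $\mathcal A$ satisfies MRRIP$(r,\tanh(2\pi\varepsilon))$. □

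For upper bounds, it is enough to construct one random measurement matrix.

**Lemma 3.** Let $A$ be an integrable random matrix of rank at most $k$, and let $N(Z):=\mathbb E|\langle A,Z\rangle|$. Suppose that $\|W-X\|_F\le\beta$ whenever $\|X\|_F=1$ and $W$ is a subgradient of $N$ at $X$. Then $\varepsilon(n,r,k)\le4\beta$ for every $r$.

*Proof.* Let the matrices $mA_i$ be the first $m$ terms of a sequence of independent copies of $A$. Almost surely, the convex functions $Z\mapsto\|\mathcal AZ\|_1$ have bounded Lipschitz constants and converge to $N$ uniformly on bounded sets. The matrix $\mathcal A^*\operatorname{sgn}(\mathcal AX)$ is a subgradient at $X$, and subgradient inequalities pass to the limit. By compactness,
$$\limsup_{m\to\infty}\ \sup_{\|X\|_F=1}\|\mathcal A^*\operatorname{sgn}(\mathcal AX)-X\|_F\le\beta .$$
If $\operatorname{rank}(X)\le r$, truncation to rank $r$ at most doubles the distance to $X$, and so does normalization. □

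### 3.2 The lower bound

The idea is to test the map on the random matrices $X_\xi$ and read off the spectral moments of the $A_i$. The last step is the classical bound on an atom by the Christoffel function [20].

*Proof of Theorem 2(b).* By (3), we may assume $k\ge c_0n$, so it suffices to prove $\delta\ge cn^{1-2j}$ for a rank-$k$ map satisfying MRRIP$(r,\delta)$.

Let $\omega_0$ be the law of $\theta(G)$. Let $\omega$ be the measure on $\Delta_n$ that places mass $\sqrt{2/\pi}\,\|A_i\|_F/\mathbb E\|G\|_F$ at $\theta(A_i)$ for each nonzero $A_i$. Applying (4) to the $A_i$ and to $G$ gives
$$\mathbb E\|\mathcal AX_\xi\|_1=\mathbb E\|G\|_F\int F(\theta,\xi)\,d\omega,\qquad\mathbb E\|X_\xi\|_F=\mathbb E\|G\|_F\int F(\theta,\xi)\,d\omega_0 .$$
Therefore
$$\Big|\int F(\theta,\xi)\,d(\omega-\omega_0)(\theta)\Big|\le\delta\qquad\text{for all }\xi\in\Delta_{4j}. \tag{8}$$

*Step 1: concentrated spectra carry little mass.* Let $Q_1,Q_2$ be independent copies of $\sum_i\theta_ig_i^2$, and put $S=(Q_1+Q_2)/2$ and $D=(Q_1-Q_2)/2$. Then $|D|\le S$ and $\mathbb ED^2=\mathbb E(S-1)^2=p_2(\theta)$. The function
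$$f_\theta(t):=F\big(\theta,(\tfrac{1+t}2,\tfrac{1-t}2)\big)=\mathbb E\sqrt{S+tD}$$
satisfies, for $|t|\le1/2$,
$$-f_\theta^{(4j)}(t)\asymp I(\theta):=\mathbb E\big[D^{4j}S^{1/2-4j}\big].$$

We claim that $I(\theta)\asymp p_2(\theta)^{2j}$. Hölder's inequality and the boundedness of the moments of $S$ give
$$c\sqrt{p_2(\theta)}\le\mathbb E|D|\le C\,I(\theta)^{1/(4j)}.$$
Splitting according to whether $S\ge1/2$ gives
$$I(\theta)\le C\,\mathbb ED^{4j}+\mathbb P(S<1/2)\le C\,\mathbb ED^{4j}+2^{4j}\,\mathbb E(S-1)^{4j}\le Cp_2(\theta)^{2j}.$$

It follows that the finite difference of order $4j$ of $-f_\theta$, at equispaced nodes spanning $[-1/2,1/2]$, is comparable to $p_2(\theta)^{2j}$. Apply (8) at these nodes, and use (7) together with $p_2(\theta)\le\max_i\theta_i$. We get
$$\int p_2^{2j}\,d(\omega+\omega_0)\le C(\delta+n^{-2j}). \tag{9}$$

*Step 2: the power sums nearly agree.* We have $F(\theta,\xi)=\mathbb E\sqrt{1+z}$ with $z=\sum_{i,l}\theta_i\xi_l(g_{il}^2-1)$. The variable $z$ is centered, and its cumulant of order $s\ge2$ is $2^{s-1}(s-1)!\,p_s(\theta)p_s(\xi)$.

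On $[-1,\infty)$, the function $\sqrt{1+z}$ differs from its Taylor polynomial of degree $4j-1$ by at most $Cz^{4j}$. Also, $\mathbb Ez^{4j}\le Cp_2(\theta)^{2j}$. The moment–cumulant formula now yields
$$F(\theta,\xi)=\sum_\alpha c_\alpha\,p_\alpha(\theta)\,p_\alpha(\xi)+O\big(p_2(\theta)^{2j}\big).$$
Here $\alpha$ ranges over the partitions with $|\alpha|<4j$ and all parts at least $2$, including the empty one, and the $c_\alpha$ are nonzero numbers.

These functions $p_\alpha$ are linearly independent on $\Delta_{4j}$, because the products $p_1^{4j-|\alpha|}p_\alpha$ are distinct power-sum polynomials of degree $4j$ in $4j$ variables. By (8), (9), and the equivalence of norms on their span,
$$\Big|\int p_\alpha\,d(\omega-\omega_0)\Big|\le C(\delta+n^{-2j})\qquad\text{for each such }\alpha. \tag{10}$$
In particular, (10) controls the total mass of $\omega$ and the integrals of $p_2,\dots,p_{2j}$.

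*Step 3: the atom at zero.* The orthonormal polynomials of $\nu$ are $P_i(x)=U_{2i}(\sqrt x/2)$, where the $U_l$ are the Chebyshev polynomials of the second kind. They satisfy $P_i(0)=(-1)^i$. Thus
$$P:=\frac1{j+1}\sum_{i=0}^j(-1)^iP_i\qquad\text{satisfies}\qquad P(0)=1,\quad\int P^2\,d\nu=\frac1{j+1}.$$
Put $\Phi(\theta)=n^{-1}\sum_{i=1}^nP(n\theta_i)^2$. On the support of $\omega$, at least $n-k$ entries of $\theta$ vanish, so $\Phi\ge\frac1{j+1}+\gamma$ there. On the other hand, $\Phi$ is a fixed linear combination of $1$ and of the functions $n^{s-1}p_s$, $2\le s\le2j$. By (7), $\int\Phi\,d\omega_0\to\frac1{j+1}$ as $n\to\infty$. Hence (10) gives
$$\gamma\le o(1)+Cn^{2j-1}(\delta+n^{-2j}),$$
which proves the result for large $n$. □

### 3.3 The upper bound

For $j\ge2$, we replace the spectrum of a Gaussian matrix by one that has many zeros and the same first $2j-1$ power sums. The first lemma supplies the new spectrum.

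**Lemma 4.** Let $j\ge2$. There are $\zeta>0$ and $B\ge5$ such that the following holds for large $n$ and $(\frac{j-1}j+\gamma)n\le k\le n$. To each $\theta\in\Delta_n$ satisfying the inequalities in (7), one can assign continuously a vector $\theta'\in\Delta_n$ with at most $k$ nonzero entries and with
$$\max_i\theta_i'\le B/n,\qquad p_s(\theta')=p_s(\theta)\quad(1\le s\le2j-1).$$

*Proof.* The Gauss quadrature with $2j-1$ nodes for the semicircle law has nodes $2\cos(\pi i/2j)$ and weights $j^{-1}\sin^2(\pi i/2j)$, $1\le i\le2j-1$; see [20]. It is exact through degree $4j-3$. It underestimates the moment of degree $4j-2$ by exactly $1$, since $U_{2j-1}(s/2)$ is monic, has unit norm, and vanishes at the nodes.

The node $0$ has weight $1/j$. Squaring the other nodes gives distinct positive points $x_1,\dots,x_{j-1}$ and positive weights $w_i$ of total mass $1-1/j$. Consider the equations
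$$\sum_{i<j}\frac{w_i}2\big[(x_i+h)^s+(x_i-h)^s\big]+v\,h^{2j-1-s}=\int x^s\,d\nu,\qquad1\le s\le2j-1,$$
in the unknowns $(w,x,v)$. For $h=0$, they are solved by the above values and $v=1$.

The Jacobian at this solution is block triangular. It is invertible because no nonzero polynomial of degree at most $2j-2$ vanishes at $0$ and doubly at every $x_i$. The implicit function theorem thus gives a nearby solution for a small $h>0$, which we now fix. Reading the last term as an atom of mass $vh^{2j-1}$ at $1/h$, we obtain distinct positive points $z_1,\dots,z_{2j-1}$ and positive weights $v_i$ with
$$\sum_iv_i<1-\frac1j+\gamma,\qquad\sum_iv_iz_i^s=\int x^s\,d\nu\quad(1\le s\le2j-1).$$

The Jacobian of these moments with respect to the $z_i$ is $(s\,v_iz_i^{s-1})_{s,i}$, a rescaled Vandermonde matrix. For small $\zeta$ and large $n$, the implicit function theorem therefore gives points $z_i'$ near $z_i$, depending continuously on $\theta$, with
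$$\sum_i\frac{\lfloor nv_i\rfloor}n(z_i')^s=n^{s-1}p_s(\theta)\qquad(1\le s\le2j-1).$$
Let $\theta'$ consist of $\lfloor nv_i\rfloor$ copies of $z_i'/n$ for each $i$, completed by zeros. □

The second lemma shows that this replacement barely changes first absolute moments. Let $U,V$ be independent Haar orthogonal matrices. For $\theta,\xi\in\Delta_n$, put
$$D_\theta=\operatorname{diag}(\sqrt{\theta_i}),\qquad Y(\theta,\xi):=n\langle UD_\theta V^\top,D_\xi\rangle .$$
Normal approximation for linear functions of a Haar matrix was studied in [16]. We need an expansion to every order that is uniform in $\xi$.

**Lemma 5.** Fix $B\ge1$ and positive integers $K,J$. There are numbers $c_0,\dots,c_{2K}$, depending only on $K$, such that, for large $n$, all $\xi$, and all $\theta$ with $\max_i\theta_i\le B/n$,
$$\mathbb E|Y(\theta,\xi)|=\sum_{l=0}^{2K}c_l\,\mathbb EY(\theta,\xi)^{2l}+O(n^{-K}). \tag{11}$$
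If also $\max_i\theta_i'\le B/n$ and $p_s(\theta')=p_s(\theta)$ for $s\le J$, then
$$\mathbb E|Y(\theta',\xi)|-\mathbb E|Y(\theta,\xi)|=\sum_{|\alpha|\le2K}a_\alpha\,p_\alpha(\xi)+O(n^{-K}), \tag{12}$$
where the coefficients $a_\alpha=O(n^{-J})$ do not depend on $\xi$. The implied constants depend only on $B,K,J$.

*Proof.* *Step 1: moments.* The union of two pairings $\sigma,\tau$ of $\{1,\dots,2l\}$ consists of cycles of lengths $2\alpha_1,2\alpha_2,\dots$ Put $\Gamma_\theta(\sigma,\tau)=p_\alpha(\theta)$ and $d(\sigma,\tau)=\sum_i(\alpha_i-1)$. Writing $\Gamma=\Gamma_{u_n}$, we have
$$\Gamma(\sigma,\tau)=n^{-d(\sigma,\tau)},\qquad0\le\Gamma_\theta(\sigma,\tau)\le(B/n)^{d(\sigma,\tau)},\qquad0\le\Gamma_\xi(\sigma,\tau)\le1 .$$
Wick's formula for the moments of $\chi^2_n$ gives the identity
$$\sum_\tau z^{d(\sigma,\tau)}=\prod_{i=0}^{l-1}(1+2iz)\le e^{l^2z}\qquad(z\ge0). \tag{13}$$

The Weingarten formula [7] states that $\mathbb E\,U^{\otimes2l}$ is the orthogonal projector onto the span of the pairing tensors $e_\sigma$. Their Gram matrix is $n^l\Gamma$, and $\langle e_\sigma,D_\theta^{\otimes2l}e_\tau\rangle=\Gamma_\theta(\sigma,\tau)$. For $l\le l_0:=\lfloor n^{1/4}\rfloor$, the series $\Gamma^{-1}=\sum_{a\ge0}(I-\Gamma)^a$ converges absolutely by (13). Hence, for any fixed pairing $\sigma_0$,
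$$\mathbb EY^{2l}=\operatorname{tr}(\Gamma^{-1}\Gamma_\theta\Gamma^{-1}\Gamma_\xi)=(2l-1)!!\,R_l,\qquad R_l:=(\Gamma^{-1}\Gamma_\theta\Gamma^{-1}\Gamma_\xi)(\sigma_0,\sigma_0). \tag{14}$$

An entry of $\Gamma_{\theta'}-\Gamma_\theta$ vanishes unless some $\alpha_i$ exceeds $J$, in which case it is at most $(B/n)^J$ in absolute value. Thus (12) follows from (11) and (14).

*Step 2: cancellation among the moments.* Expanding both inverses writes $R_l$ as a sum over closed walks from $\sigma_0$. A walk consists of:

- any number of steps between distinct pairings, each of weight $-n^{-d}$;
- one step of weight $\Gamma_\theta$;
- any number of further steps of the first kind;
- a final step back to $\sigma_0$, of weight $\Gamma_\xi$.

Call a pair of $\sigma_0$ *active* if it is absent from some pairing visited by the walk. Inactive pairs contribute factors $p_1=1$, so deleting them does not change the weight. Consequently,
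$$R_l=\sum_{s=0}^l\binom lsb_s, \tag{15}$$
where $b_0=1$ and $b_s$ is the total weight of the walks on $2s$ points in which every pair is active.

A step of distance $d$ removes at most $2d$ pairs. In a walk counted by $b_s$, the steps before the final one therefore have total distance at least $s/2$. Take $z=1/(2s^2)$, which is at least $B/n$ for $s\le l_0$. Bounding the final weight by $1$ and summing over the other steps with (13), we obtain
$$|b_s|\le\Big(\frac B{nz}\Big)^{s/2}\frac{e^{1/2}}{(2-e^{1/2})^2}\le14\Big(\frac{2Bs^2}n\Big)^{s/2}\qquad(1\le s\le l_0). \tag{16}$$

*Step 3: decay of the characteristic function.* We claim that $\varphi(t):=\mathbb Ee^{itY}$ satisfies
$$|\varphi(t)|\le C\exp(-c\min\{t^2,n\}). \tag{17}$$

We use the following fact. If $M$ is fixed, $W$ is Haar orthogonal, and $D$ is diagonal with $\|D\|_{\rm op}^2\le C\|D\|_F^2/n$, then
$$\|MWD\|_F^2\ge\|M\|_F^2\|D\|_F^2/(4n)\qquad\text{except with probability }Ce^{-cn}. \tag{18}$$
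Indeed, the function $W\mapsto\|MWD\|_F$ has root mean square $\|M\|_F\|D\|_F/\sqrt n$, and its Lipschitz constant is at most a constant times this. It is invariant under column sign changes, so concentration on $SO(n)$ applies [17, Chapter 5].

Now $Y=\langle U,M\rangle$ with $M=nD_\xi VD_\theta$. Represent $U$ as $\sum_i\pm w_i(w_i')^\top$, with independent Haar orthonormal bases $(w_i)$, $(w_i')$ and independent signs. Averaging over the signs gives
$$|\varphi(t)|\le\mathbb E\prod_{i\le n/2}|\cos(t\,w_i^\top Mw_i')| .$$
Let $M_i$ be the compression of $M$ to the orthogonal complements of the first $i-1$ vectors of the two bases. Its Frobenius norm is nonincreasing in $i$. Three applications of (18), one for $V$ and one for each basis, show that $\|M_i\|_F^2\ge cn$ for all $i\le n/2$, except with probability $Ce^{-cn}$.

Condition on $V$ and on the first $i-1$ vectors of both bases, and suppose that $\|M_i\|_F^2\ge cn$. By the Paley–Zygmund inequality, $\|M_iw_i'\|_2\ge c$ with probability at least $1/12$. Given also $w_i'$, the variable $w_i^\top Mw_i'$ is $\|M_iw_i'\|_2/\sqrt n$ times a variable whose density is bounded below on $[0,1]$. Since
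$$\int_0^1(1-|\cos as|)\,ds\ge c\min\{a^2,1\},$$
the $i$th factor has conditional expectation at most $1-c\min\{t^2/n,1\}$. Inserting the indicators of the events $\|M_i\|_F^2\ge cn$ and conditioning successively proves (17).

*Step 4: integration.* The variable $Y$ is symmetric, and
$$\mathbb E|Y|=\frac2\pi\int_0^\infty\frac{1-\varphi(t)}{t^2}\,dt. \tag{19}$$
Put $\psi_L(t)=e^{-t^2/2}\sum_{s\le L}b_s(-t^2/2)^s/s!$ and $T=n^{1/10}$. By (14) and (15), the functions $\varphi$ and $\psi_{l_0}$ have the same Taylor coefficients through degree $2l_0$. By (16), the coefficient of $t^{2l}$ in $\psi_{l_0}$ is at most $14/l!$ in absolute value, for every $l$. Taylor's inequality for the cosine therefore gives, for $|t|\le T$,
$$|\varphi(t)-\psi_{l_0}(t)|\le28\sum_{l\ge l_0}\frac{t^{2l}}{l!}\le Ct^2n^{-K-1}.$$
Next, by (16),
$$\int_0^\infty\frac{|\psi_{l_0}(t)-\psi_{2K}(t)|}{t^2}\,dt\le C\sum_{2K<s\le l_0}|b_s|=O(n^{-K}).$$
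Finally, on $[T,\infty)$, both $\varphi$ and $\psi_{2K}$ are $O(n^{-K})$, the former by (17).

We may thus replace $\varphi$ by $\psi_{2K}$ in (19) at a cost $O(n^{-K})$. The result is a fixed linear combination of $b_0,\dots,b_{2K}$. Inverting (15) turns it into (11). □

*Proof of Theorem 2(c).* First let $j=1$. We may assume $k\ge5$, since the error never exceeds $2$. Apply Lemma 3 to $A=\sqrt{\pi/2}\,X_{u_k}$. Then $N(Z)=\mathbb E\|ZH\|_F/\sqrt k$ for a Gaussian $n\times k$ matrix $H$.

By orthogonal invariance, it suffices to consider $X=D_\xi$. There $N$ is differentiable, and its gradient is diagonal with entries $\sqrt{\xi_l}\,\mathbb E[T_lS^{-1/2}]$. Here the $T_l$ are independent copies of $\chi_k^2/k$ and $S=\sum_l\xi_lT_l$. We have
$$\big|S^{-1/2}-1+(S-1)/2\big|\le C(S-1)^2(1+S^{-1/2}).$$
Moreover, $\mathbb E[T_l(S-1)]=2\xi_l/k$, $\mathbb E(S-1)^4\le C/k^2$, and $\mathbb ES^{-2}\le\mathbb ET_1^{-2}\le C$. Hölder's inequality gives $\mathbb E[T_lS^{-1/2}]=1+O(1/k)$. So Lemma 3 applies with $\beta=C/k$.

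Now let $j\ge2$. Put $\theta=\theta(G)$, let $\mathcal E$ be the event (7), and take $\theta'$ from Lemma 4. With $U,V$ independent of $G$, define
$$A:=\sqrt{\pi/2}\;\mathbb E\|G\|_F\;\mathbf 1_{\mathcal E}\;UD_{\theta'}V^\top ,$$
which has rank at most $k$. If we omitted the indicator and used $\theta$ in place of $\theta'$, the function $N$ would be exactly the Frobenius norm. Recall that $\mathbb E\|G\|_F\le n$, $\mathbb E|Y|\le1$, and $\mathbb P(\mathcal E^c)\le Ce^{-cn}$. Averaging (12) with $J=2j-1$ and $K=4j$ therefore gives
$$N(Z)=N_0(Z)+O(n^{-4j})\|Z\|_F,\qquad N_0(Z):=\|Z\|_F\Big(1+\sum_{|\alpha|\le8j}\bar a_\alpha\,p_\alpha(\theta(Z))\Big),$$
with $\bar a_\alpha=O(n^{1-2j})$.

The functions $p_s(\theta(Z))=\operatorname{tr}((Z^\top Z)^s)/\|Z\|_F^{2s}$ have first and second derivatives bounded independently of $n$ on $1/2\le\|Z\|_F\le2$. Let $X,H$ be unit matrices, let $W$ be a subgradient of $N$ at $X$, and take $t=n^{-2j}$. Then
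$$\langle W,H\rangle\le\frac{N(X+tH)-N(X)}t\le\langle\nabla N_0(X),H\rangle+Cn^{-2j}\le\langle X,H\rangle+Cn^{1-2j}.$$
Hence Lemma 3 applies with $\beta=Cn^{1-2j}\le Ck^{1-2j}$. □

## 4 Optimal Recovery from Rank-One Measurements

For $k=1$, $r\ge2$, and large $n$, the preceding results keep both the isometry constant and the thresholding error away from zero. We now show that the program (1) can nevertheless reach the best possible accuracy.

The construction groups the measurements into pencils, each of which quantizes the phase of a planar vector. Quantized phases and phase-only recovery have been studied for complex Gaussian measurements [2, 5, 11], and we borrow the idea from there. A pencil can consist entirely of rank-one matrices, but then its members share a factor. We compensate by mixing pencils that share the left factor with pencils that share the right one.

For $1\le i\le q$, take independent Gaussian vectors $a_i,b_i,b_i'\in\mathbb R^n$. According to independent fair coins, let $(B_i,B_i')$ be either $(a_ib_i^\top,a_ib_i'^\top)$ or the pair of transposes. For an integer $L\ge1$ and $m=qL$, define the rank-one matrices
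$$A_{i,l}:=\frac\pi{2m}\Big(\cos\frac{\pi l}L\,B_i+\sin\frac{\pi l}L\,B_i'\Big),\qquad1\le i\le q,\quad1\le l\le L. \tag{20}$$

**Theorem 6.** There is an absolute constant $C$ such that, if $q\ge Cnr$, the following holds for the map (20) with probability at least $9/10$. For every $X$ with $\|X\|_F=1$, every $\eta\ge0$, and every $e$ with $\|e\|_1\le\eta$, the output of (1) satisfies
$$\Big\|X-\frac{X^{\rm sdp}}{\|X^{\rm sdp}\|_F}\Big\|_F\le C\Big(\frac qm+\sqrt\eta+\frac{\|X-X_{(r)}\|_*}{\sqrt r}\Big),$$
where $X_{(r)}$ is a best rank-$r$ approximant to $X$.

**Remark.** With $q\asymp nr$, matrices of rank $r$ are recovered with error $O(\lambda^{-1}+\sqrt\eta)$. For unit matrices with $\|X\|_*\le\sqrt r$, apply the theorem with $\min\{n,\lceil r\lambda^{2/3}\rceil\}$ in place of $r$. This gives the error $O(\lambda^{-1/3}+\sqrt\eta)$. For lower bounds with exponent $1/3$ under standard random designs, see [4].

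The random part of the proof follows Mendelson's small-ball method [18]. Let
$$z_i(Z):=(\langle B_i,Z\rangle,\langle B_i',Z\rangle)^\top\in\mathbb R^2,$$
and let $T_i(X,Y)$ be the $2\times2$ matrix with columns $z_i(X)$ and $z_i(Y)$.

**Lemma 7.** There are absolute constants $c,C,R>0$ such that, for $q\ge Cnr$, both of the following hold with probability at least $9/10$.

(i) For all $Z$,
$$\|Z\|_F-\frac{\|Z\|_*}{100\sqrt r}\le\|\mathcal AZ\|_1\le\sqrt{\frac\pi2}\,\|Z\|_F+\frac{\|Z\|_*}{100\sqrt r}.$$

(ii) For all orthonormal $X,Y$ of nuclear norm at most $55\sqrt r$, at least $cq$ of the matrices $T_i(X,Y)$ have both singular values in $[1/R,R]$.

*Proof.* By (4), $\mathbb E\|\mathcal AZ\|_1$ lies between $\|Z\|_F$ and $\sqrt{\pi/2}\,\|Z\|_F$. For each fixed $l$, the $A_{i,l}$ are independent copies of a multiple of $X_{u_1}$. Apply (6) with $k=1$ and $q$ measurements, average over $l$, and use Markov's inequality. This gives (i) with probability at least $19/20$.

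For (ii), fix orthonormal $X,Y$. For a pencil of the first type, conditioning on $a_i$ and applying Wick's formula gives
$$\begin{aligned}\tfrac12\,\mathbb E(\det T_i)^2&=\mathbb E\big[\|X^\top a_i\|_2^2\,\|Y^\top a_i\|_2^2-(a_i^\top XY^\top a_i)^2\big]\\&\ge1+2\|X^\top Y\|_F^2-2\|XY^\top\|_F^2 .\end{aligned}$$
For the second type, the last two norms are exchanged. Averaging over the coin, we get $\mathbb E(\det T_i)^2\ge2$.

The entries of $T_i$ have bounded eighth moments. By the Paley–Zygmund and Markov inequalities, there are absolute constants $c,R$ such that, with probability at least $2c$, we have $|\det T_i|\ge1$ and $\|T_i\|_{\rm op}\le R/2$. On this event, both singular values lie in $[2/R,R/2]$.

Choose a Lipschitz function $\Psi$ from the $2\times2$ matrices to $[0,1]$ that equals $1$ on such matrices and vanishes unless both singular values lie in $[1/R,R]$. The vector contraction inequality [15] states that, for an $\ell$-Lipschitz function $\Psi$,
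$$\mathbb E\sup\sum_i\pm\Psi(T_i)\le\sqrt2\,\ell\;\mathbb E\sup\sum_{i,a,b}\pm(T_i)_{ab},$$
with independent signs throughout. Combining it with symmetrization, and applying (5) to each type of pencil, we obtain
$$\mathbb E\sup_{\|X\|_*,\|Y\|_*\le55\sqrt r}\Big(\mathbb E\Psi(T_1)-\frac1q\sum_i\Psi(T_i)\Big)\le\frac{C\sqrt r}q\,\mathbb E\Big\|\sum_i\pm B_i\Big\|_{\rm op}\le C\sqrt{\frac{nr}q}.$$
The supremum is nonnegative, as $X=Y=0$ shows. For $q\ge Cnr$, it is therefore at most $c$ with probability at least $19/20$. This proves (ii). □

*Proof of Theorem 6.* Assume (i) and (ii), and put $\rho=\|X-X_{(r)}\|_*/\sqrt r$. The conclusion is trivial unless $\eta\le1/10$ and $\rho\le1$, so we assume both. Then $\|X\|_*\le2\sqrt r$, and (i) gives
$$h:=\|\mathcal AX+e\|_1\in[0.85,1.4].$$
Hence $(X,e)/h$ is feasible for (1). Let $(Z,w)$ be $h$ times a minimizer, and put $H=Z-X$. We have
$$\|Z\|_*\le\|X\|_*,\qquad\|w\|_1\le2\eta,\qquad|\langle y,\mathcal AH\rangle|\le3\eta,\qquad\langle y,\mathcal AX\rangle\ge3/4 .$$

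We first show that the error, unless it is already small, points in a direction covered by (ii). As in [19], write $H=H_0+H_1$, where $H_1$ is the compression of $H$ to the orthogonal complements of the row and column spaces of $X_{(r)}$. Then $\operatorname{rank}(H_0)\le2r$, $\|H_0\|_F\le\|H\|_F$, and
$$\|X_{(r)}+H_1\|_*=\|X_{(r)}\|_*+\|H_1\|_* .$$
The inequality $\|Z\|_*\le\|X\|_*$ now gives $\|H_1\|_*\le\|H_0\|_*+2\sqrt r\rho$, and so
$$\|H\|_*\le\sqrt r\,(3\|H\|_F+2\rho).$$

Write $H=sX+tY$, where $t\ge0$ and $Y$ is a unit matrix orthogonal to $X$. Then
$$t\|Y\|_*\le\sqrt r\,(5|s|+3t+2\rho). \tag{21}$$
By (i) and (21),
$$\tfrac34|s|\le3\eta+t\|\mathcal AY\|_1\le3\eta+1.26\,t+\tfrac1{100}(5|s|+3t+2\rho),$$
so $|s|\le5(t+\eta+\rho)$. If $t\le\eta+\rho$, then $\|H\|_F\le11(\eta+\rho)$ and we are done. Otherwise $|s|\le10t$, and (21) gives $\|Y\|_*\le55\sqrt r$. Also, $\|Z\|_F\ge\max\{|1+s|,t\}\ge1/20$.

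Let $\vartheta$ be the angle between $X$ and $Z$. It bounds the error to be estimated, so we may assume $\vartheta>4\pi R^2/L$. For each of the $cq$ indices provided by (ii), the matrix $T_i(X,Y)$ maps $(1,0)$ to $z_i(X)$ and $(1+s,t)$ to $z_i(Z)$. Both images have length at least $1/(20R)$. Since the condition number of $T_i$ is at most $R^2$, they make an angle $\vartheta_i\ge\vartheta/R^2>4\pi/L$.

The lines through the origin that separate $z_i(X)$ from $z_i(Z)$ form an arc of length $\vartheta_i$. The middle half of this arc contains at least $L\vartheta_i/(4\pi)$ of the $L$ equispaced lines on which the measurements of the $i$th pencil vanish. For these measurements, $\langle A_{i,l},X\rangle$ and $\langle A_{i,l},Z\rangle$ have opposite signs and absolute values at least $c\vartheta/m$. One of the two has sign opposite to $y_{i,l}$, which forces
$$|e_{i,l}|+|w_{i,l}|\ge c\vartheta/m .$$
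There are at least $c\vartheta m$ such pairs $(i,l)$. Summing over them gives $3\eta\ge c\vartheta^2$, as required. □

It remains to check that the rate cannot be improved. By Lemma 7(i), the map just constructed satisfies the normalization assumed below.

**Proposition 8.** Let $m\ge nr$ and $0\le\eta\le1$. Let $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$ be any linear map with $\|\mathcal AZ\|_1\le2\|Z\|_F$ for all $Z$ of rank one. Then every decoder has worst-case error at least $c(\lambda^{-1}+\sqrt\eta)$ over unit matrices of rank at most $r$ and errors with $\|e\|_1\le\eta$. The constant $c>0$ is absolute.

*Proof.* The first term comes from the known counting argument [8, 12]. The matrices supported on $r$ fixed columns form a space of dimension $d=nr$, which the measurements cut into at most $(Cm/d)^{d-1}$ open cells. Covering its unit sphere takes at least $(c/\varepsilon)^{d-1}$ balls of radius $\varepsilon$. So the error $\varepsilon$ is at least $cd/m$.

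For the second term, consider the rank-one matrices $X_\phi=u(\cos\phi\,v+\sin\phi\,v')^\top$, where $u$ is a unit vector and $v,v'$ are orthonormal. We can write $(\mathcal AX_\phi)_i=\rho_i\cos(\phi-\phi_i)$ with $\rho_i\ge0$. Averaging the normalization over $\phi$ gives $\sum_i\rho_i\le\pi$.

Assume $\eta>0$ and put $\vartheta=\sqrt{\eta/2}$. Each coordinate with $\rho_i>0$ vanishes somewhere in $[\phi,\phi+\vartheta]$ for a proportion $\vartheta/\pi$ of the values of $\phi$. Hence, for some $\phi$, the coordinates that do so satisfy $\sum\rho_i\le\vartheta$. Set $e_i=2\rho_i\vartheta$ on these coordinates and $e_i=0$ on the others. Then $\|e\|_1\le\eta$, and $X_\phi$ and $X_{\phi+\vartheta}$ produce the same signs. Their distance is $2\sin(\vartheta/2)$, so one of them is decoded with error at least $c\sqrt\eta$. □

In particular, the linear dependence on $\|e\|_1$ suggested in the remark after [9, Theorem 2] cannot hold for adversarial errors.

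## References

[1] A. Ai, A. Lapanowski, Y. Plan, and R. Vershynin. *One-bit compressed sensing with non-Gaussian measurements.* Linear Algebra and its Applications 441 (2014).

[2] P. Boufounos. *Angle-preserving quantized phase embeddings.* Proceedings of SPIE, Wavelets and Sparsity XV (2013).

[3] T. T. Cai and A. Zhang. *ROP: Matrix recovery via rank-one projections.* Annals of Statistics 43 (2015).

[4] J. Chen, A. Mazumdar, and M. Yuan. *Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals.* arXiv:2607.06750.

[5] J. Chen and M. K. Ng. *Uniform exact reconstruction of sparse signals and low-rank matrices from phase-only measurements.* IEEE Transactions on Information Theory 69 (2023).

[6] J. Chen and M. Yuan. *Optimal quantized compressed sensing via projected gradient descent.* arXiv:2407.04951.

[7] B. Collins and P. Śniady. *Integration with respect to the Haar measure on unitary, orthogonal and symplectic group.* Communications in Mathematical Physics 264 (2006).

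[8] S. Foucart and L. Jacques. *One-bit sensing of low-rank and bisparse matrices.* arXiv:1901.06527.

[9] S. Foucart and R. G. Lynch. *Recovering low-rank matrices from binary measurements.* Inverse Problems and Imaging 13 (2019).

[10] S. Foucart and S. Subramanian. *Iterative hard thresholding for low-rank recovery from rank-one projections.* Linear Algebra and its Applications 572 (2019).

[11] L. Jacques and T. Feuillen. *The importance of phase in complex compressive sensing.* IEEE Transactions on Information Theory 67 (2021).

[12] L. Jacques, J. Laska, P. Boufounos, and R. Baraniuk. *Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors.* IEEE Transactions on Information Theory 59 (2013).

[13] S. Janson. Gaussian Hilbert Spaces. Cambridge University Press (1997).

[14] M. Ledoux and M. Talagrand. Probability in Banach Spaces. Springer (1991).

[15] A. Maurer. *A vector-contraction inequality for Rademacher complexities.* Algorithmic Learning Theory (2016).

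[16] E. Meckes. *Linear functions on the classical matrix groups.* Transactions of the American Mathematical Society 360 (2008).

[17] E. Meckes. The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press (2019).

[18] S. Mendelson. *Learning without concentration.* Journal of the ACM 62 (2015).

[19] B. Recht, M. Fazel, and P. Parrilo. *Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization.* SIAM Review 52 (2010).

[20] G. Szegő. Orthogonal Polynomials, fourth edition. American Mathematical Society (1975).
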